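# A Multivariable Sliding Mode Approach to Exact Finite-Time Rejection of Brownian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Super-twisting algorithms cancel a matched disturbance in finite time with a continuous control, provided that its derivative is bounded. This paper treats Brownian disturbances, which are unbounded and nowhere differentiable. The plant is $\dot x=u+d$ in $\mathbb R^n$, $x$ is measured without noise, and ideal sliding is defined as the limit of a vanishing boundary layer. We study the second-order algorithm with the terms $k_1x/|x|^{1/m}$ and $k_3\int x/|x|^{2/m}$, $m>1$. It sustains sliding under a Brownian disturbance of covariance rate $\Sigma\neq0$ if and only if $m<3/2$, or $m=3/2$ and $2k_1k_3\ge\operatorname{tr}\Sigma$. For $m=3/2$, the same inequality is necessary and sufficient for almost sure finite-time rejection from every initial state, and without linear terms the mean settling time has an exact formula. An adaptive version with linear terms and $1<m<3/2$ rejects every Itô disturbance with bounded drift and diffusion, without knowledge of the bounds. Finally, exact observers of every order are obtained for signals whose highest derivative is a driftless Itô process with a known diffusion bound.

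**Index Terms**—Multivariable second-order sliding mode, Brownian disturbance, finite-time convergence, adaptive gains, exact differentiator.

## I. Introduction

The super-twisting algorithm [1] and the exact differentiators [2] reproduce an unknown input exactly, after a finite time, by means of a continuous signal. Their theory now includes strict Lyapunov functions [3], [4], an exact scalar gain condition [5], and multivariable and adaptive versions [6], [7]. In all of these works, and in the recent designs [8], [9], the persistent part of the disturbance has a bounded derivative. This excludes the random walk and the other Itô models that are standard in estimation.

Less is known for rough disturbances. Fractional-order controllers, which are infinite-dimensional, have been proposed for Hölder disturbances that obey a deterministic bound [10]. The stochastic super-twisting controller of [11] gives mean-square convergence to a zone. The stochastic finite-time stability theory of [12] assumes that the noise vanishes at the equilibrium. We know of no published result on exact finite-time rejection of a persistent Brownian disturbance by a super-twisting-type controller.

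Our starting point is the family of adaptive multivariable algorithms introduced by Wang [13], indexed by an exponent $m>2$. That paper obtains finite-time convergence for constant disturbances and ultimate boundedness for Lipschitz ones. Its Lyapunov function decreases at the rate $V^{p_1}$, where $p_1=(2m-3)/(2m-2)$. If the family is continued past the super-twisting value $m=2$, this rate becomes *constant* at $m=3/2$. It can then balance the constant Itô correction produced by a Brownian disturbance.

In this paper we show that this balance decides the problem. The controller
$$u=-k_1\frac{x}{|x|^{2/3}}-k_3\int\frac{x}{|x|^{4/3}}\,\mathrm dt$$
cancels a Brownian disturbance in finite time if and only if $2k_1k_3\ge\operatorname{tr}\Sigma$. No larger exponent works for any fixed gains (Proposition 1). The integrand is unbounded, but the control signal is continuous. For $1<m<3/2$, the gain adaptation of [13] removes the need for known bounds and allows a bounded drift (Proposition 2). For driftless models with a known diffusion bound, the construction extends to every order $r$, with $m=r-1/2$ (Proposition 3). Throughout, ideal motions are limits of boundary-layer motions, in the spirit of Utkin [14].

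That a singular drift can trap a Brownian motion is classical for Bessel processes of nonpositive dimension [15]. There the drift is a function of the noisy coordinate. Here that coordinate is not measured, and the feedback depends only on $x$.

Section II defines the solutions and proves four lemmas. Section III contains the main results, Section IV gives examples, and Section V concludes.

*Notation:* $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\lceil x\rfloor^a=|x|^{a-1}x$. The positive constants $c,C$ may change from line to line and never depend on the boundary-layer width $\eta\le1$. We write $a\asymp b$ for $ca\le b\le Ca$. The process $B$ is a standard vector Brownian motion, and $\mathcal LY$ is the drift of an Itô process $Y$. Expectations in Itô's formula are taken after the usual localization, and $\mathbb E_S$ is conditional expectation at a stopping time $S$. "U.c.p." means uniformly on compact time intervals, in probability.

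## II. Preliminaries

Let $r\ge2$ be an integer and $m>r-1$. Consider the plant and controller
$$\dot x_1=u+d,\qquad u=v_2-\phi_1,\qquad \dot v_i=v_{i+1}-\phi_i\quad(2\le i\le r),\tag{1}$$
where $v_{r+1}=0$ and $d$ is exogenous. Put $x_i=v_i+d^{(i-2)}$ for $i\ge2$, and $w=d^{(r-2)}$. Then $X=(x_1,\dots,x_r)\in\mathbb R^{rn}$ satisfies
$$\dot x_i=x_{i+1}-\phi_i\quad(i<r),\qquad \mathrm dx_r=-\phi_r\,\mathrm dt+\mathrm dw.\tag{2}$$
The feedback terms are
$$\phi_i=\big(a_i(t)\rho^{-i}+b_i(t)\big)x_1,\qquad \rho=(|x_1|^2+\eta^2)^{1/(2m)},\tag{3}$$
with continuous gains $a_i,b_i$. We write $\tau=\eta^{1/m}$, so that $\rho\ge\tau$.

For $\eta>0$ the feedback is Lipschitz, and (2) has a unique global solution $X^\eta$ for every continuous $w$. For $\eta=0$ we set $\phi_i=0$ at $x_1=0$. An *ideal solution* is a continuous function with values in $\mathbb R^{rn}\setminus\{0\}$, along which $\phi_r$ is locally integrable and (2) holds in integral form with $\eta=0$.

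Give $\tau$ the weight $1$ and $x_i$ the weight $s_i=m-i+1>0$. Define
$$N_1=\rho,\qquad N_i^{2m}=N_{i-1}^{2m}+|x_i|^{2m/s_i},\qquad N=N_r.$$
The first lemma limits the time that a trajectory can spend near the singular set $x_1=0$.

**Lemma 1 (passage through the singular set).** *Let $0<\beta<1$ and $K>0$. There is a function $G(\tau,X)$ on $\{\rho>0\}$, homogeneous of degree $\beta$ and with two continuous derivatives in $X$, with the following properties. First, $|\nabla_{x_r}^jG|\le CN^{\beta-js_r}$ for $j=0,1,2$. Second,*
$$\sum_{i<r}\nabla_{x_i}G\cdot\xi_i\ge\rho^{\beta-1}-CN^{\beta-1}\tag{4}$$
*whenever $|\xi_i-x_{i+1}|\le K\rho^{s_{i+1}}+\frac{\beta}{4m}N_{i+1}^{s_{i+1}}$ for all $i<r$.*

*Proof:* For $i<r$ put
$$\chi_i=N_i^{\beta-s_i}x_i,\qquad \hat x_{i+1}=N_{i+1}^{-s_{i+1}}x_{i+1},\qquad G_i=\hat x_{i+1}\cdot\chi_i,$$
$$A_i=N_i^{\beta-1}(N_{i+1}/N_i)^{s_{i+1}},\qquad A_r=N^{\beta-1}.$$
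A dot denotes differentiation along $(\xi_1,\dots,\xi_{r-1},\xi_r)$, with $\xi_r=0$. We have $|\xi_j|\le CN_{j+1}^{s_j-1}$ for $j<r$, and $|\nabla_{x_j}N_i|\le CN_i^{1-s_j}$ for $j\le i$. Thus each $j<i$ makes a bounded contribution to $\dot N_i$, and
$$\dot\chi_i=M_i\xi_i+O(N_i^{\beta-1}).$$
Here $M_i=\partial\chi_i/\partial x_i$ is symmetric, with eigenvalues between $(\beta/m)N_i^{\beta-s_i}$ and $N_i^{\beta-s_i}$. It follows that
$$\hat x_{i+1}\cdot\dot\chi_i\ge\frac\beta m\Big(|\hat x_{i+1}|^2-\frac14\Big)A_i-CN_i^{\beta-1}.$$

If $N_i/N_{i+1}$ is below a small constant, then $|\hat x_{i+1}|^2\ge1/2$ and the right side is at least $cA_i$. Otherwise $A_i\le CN_{i+1}^{\beta-1}\le CA_{i+1}$. In addition,
$$|\chi_i|\,|\dot{\hat x}_{i+1}|\le CN_{i+1}^\beta\big(N_{i+1}^{-1}+N_{i+1}^{-s_{i+1}}|\xi_{i+1}|\big)\le CA_{i+1}.$$
Hence $\dot G_i\ge cA_i-CA_{i+1}$ in both cases. A combination $G$ of the $G_i$ with rapidly increasing positive coefficients satisfies $\dot G\ge A_1-CA_r$, which gives (4). The remaining bounds hold because $|G_i|\le N^\beta$ and $x_r$ enters only through $\hat x_r$. ∎

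**Lemma 2 (reaching phase).** *Let $w$ be continuous and $X(0)\ne0$. There is a unique maximal ideal solution $X$, defined on an interval $[0,T)$, and $x_1\neq0$ almost everywhere on it. If $T<\infty$, then $X$ does not remain in any compact subset of $\mathbb R^{rn}\setminus\{0\}$. Moreover, $X^\eta\to X$ uniformly on compact subsets of $[0,T)$.*

*The convergence also holds if the smoothed loops use continuous gains and positive continuous widths that converge locally uniformly to $a_i,b_i$ and $0$.*

*Proof:* Uniqueness is standard where $x_1\ne0$. Suppose that at some time, taken as $t=0$, we have $x_1=\dots=x_j=0\ne x_{j+1}$. Let $\mathcal I$ denote integration from $0$. Then
$$x_1=\mathcal I^jx_{j+1}-\sum_{i\le j}\mathcal I^i\phi_i .$$
Locally $|\phi_i|\le C|x_1|^{1-i/m}$, and $j<m$. By Young's inequality, $M(t)=\sup_{[0,t]}|x_1|$ satisfies $M\le Ct^j+M/2+Ct^m$. Substituting $M\le Ct^j$ back gives
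$$x_1=t^j\big(x_{j+1}(0)/j!+o(1)\big).$$

For two solutions, $\Delta=\sup_{0<t\le h}t^{-j}|x_1-x_1'|$ is therefore finite. On the segment joining $x_1(t)$ and $x_1'(t)$, the derivative of $\phi_i$ is $O(t^{-ij/m})$. Hence $|\phi_i-\phi_i'|\le C\Delta t^{j-ij/m}$. This is integrable for all $i\le r$, because $j(r-m)/m<1$. Since $x_1-x_1'=-\sum_{i\le r}\mathcal I^i(\phi_i-\phi_i')$, we get $\Delta\le Ch^{1-j/m}\Delta$. So $\Delta=0$ for small $h$.

For existence, fix a finite horizon, a compact set $\mathcal K\not\ni0$ with $X(0)$ in its interior, and $0<\beta<\min(1,s_r)$. Suppose that $X^\eta$ stays within a small distance $\delta$ of $X^\eta(t_0)\in\mathcal K$ during an interval starting at $t_0$. Apply Lemma 1 with $\xi_i=\dot x_i^\eta$, with the last argument of $G$ frozen at $x_r^\eta(t_0)$, and with an auxiliary value of $\tau$ that decreases to $0$. Over that interval,
$$\int|x_1^\eta|^{(\beta-1)/m}\,\mathrm dt\le C.\tag{5}$$
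Since $|\phi_r|\le C|x_1|^{(s_r-1)/m}$, this bounds $\int|\phi_r|^\lambda$ for some $\lambda>1$. On the interval, $X^\eta$ thus has a modulus of continuity independent of $\eta$. In particular it needs a fixed minimal time to move by $\delta$.

Consequently the $X^\eta$ are equicontinuous and satisfy (5) until they leave $\mathcal K$. By the Arzelà–Ascoli theorem, every sequence $\eta\to0$ has a subsequence along which the stopped paths converge. Fatou's lemma in (5) shows that $x_1\ne0$ almost everywhere in the limit. By Vitali's theorem, the limit is an ideal solution up to the horizon or the boundary of $\mathcal K$. Enlarging both and using uniqueness completes the proof. ∎

We extend the ideal solution by $X(t)=0$ for $t\ge T$, with $T=0$ if $X(0)=0$. This extension is only a candidate motion. It is legitimate only if the smoothed loops follow it.

**Definition.** The loop *holds sliding* if $X(0)=0$ implies $X^\eta\to0$ u.c.p. as $\eta\to0$. It is *exact* if, for every initial state, $T<\infty$ almost surely and $X^\eta\to X$ u.c.p.

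Since $u=x_2-d-\phi_1$, the controls of an exact loop converge u.c.p. to a continuous signal. This signal satisfies $u(t)=-d(t)$ for all $t\ge T$.

**Lemma 3 (passage to sliding).** *Suppose that for all $t_1,\varepsilon>0$:*

*(a) $\sup_{t\le t_1}|X^\eta|$ is bounded in probability as $\eta\to0$;*

*(b) with $S\le t_1$ ranging over stopping times,*
$$\pi(\delta):=\limsup_{\eta\to0}\,\sup_S\,\mathbb P\Big(|X^\eta(S)|\le\delta,\ \sup_{[S,t_1]}|X^\eta|>\varepsilon\Big)\to0\quad\text{as }\delta\to0.$$

*Then $X^\eta\to X$ u.c.p. In particular, $X$ is almost surely continuous.*

*Proof:* If $X(0)=0$, take $S=0$. Otherwise let $S=t_1\wedge\inf\{t:|X(t)|\le\delta/2\}$. By Lemma 2, $|X(t)|\le\liminf|X^\eta(t)|$ for every $t$. So (a) implies that $X$ is almost surely bounded on $[0,t_1]$. Lemma 2 then gives $S<T$, and $X^\eta\to X$ uniformly on $[0,S]$.

By (b), the event $\{S<t_1,\ \sup_{[S,t_1]}|X^\eta|>\varepsilon\}$ has upper limiting probability at most $\pi(\delta)$. Fatou's lemma gives the same bound for $X$. Therefore
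$$\limsup_{\eta\to0}\mathbb P\Big(\sup_{[0,t_1]}|X^\eta-X|>2\varepsilon\Big)\le2\pi(\delta).$$
Let $\delta\to0$. ∎

**Lemma 4 (stochastic finite-time estimate).** *Let $S\le S'\le t_1$ be stopping times, $\tau>0$, and $Y\ge0$ an Itô process. On $\{S<S'\}$, assume that $Y(S)\le\delta$ and*
$$\mathcal LY\le-c\sqrt Y+C\tau\tag{6}$$
*during $[S,S']$. Then, for $e>0$,*
$$\mathbb P\Big(S<S',\ \sup_{[S,S']}Y\ge e\Big)\le\frac{\delta+C\tau t_1}{e},\tag{7}$$
$$c\,\mathbb E\int_S^{S'}\sqrt{\frac Y{Y+\tau}}\,\mathrm dt\le2\sqrt{\delta+\tau}+C\sqrt\tau\,t_1.\tag{8}$$

*Proof:* For (7), stop $Y$ at the level $e$ and take expectations. For (8), concavity gives $2\mathcal L\sqrt{Y+\tau}\le\mathcal LY/\sqrt{Y+\tau}$. ∎

## III. A Multivariable Sliding Mode Approach for Brownian Disturbances

For $r=2$, write $X=(x,z)$. The algorithm of [13] with fixed gains is
$$u=v-f(x),\qquad\dot v=-g(x),\qquad f=\Big(\frac{k_1}\rho+k_2\Big)x,\qquad g=\Big(\frac{k_3}{\rho^2}+k_4\Big)x,\tag{9}$$
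and $z=v+d$.

**Proposition 1.** *Let $m>1$, $k_1,k_3>0$ and $k_2,k_4\ge0$. Let $d=d(0)+\sigma B$ with a constant matrix $\sigma\ne0$, and put $\Sigma=\sigma\sigma^T$ and $\nu=\frac12\operatorname{tr}\Sigma$. Then the following statements hold.*

*(i) The loop holds sliding if and only if*
$$m<3/2,\qquad\text{or}\qquad m=3/2\ \text{ and }\ k_1k_3\ge\nu.\tag{10}$$
*If (10) fails, then for every initial state and every interval $[t,t+h]$ with $h>0$,*
$$\lim_{\varepsilon\to0}\limsup_{\eta\to0}\mathbb P\Big(\sup_{[t,t+h]}|X^\eta|\le\varepsilon\Big)=0.\tag{11}$$

*(ii) For $m=3/2$, the loop is exact if and only if $k_1k_3\ge\nu$.*

*(iii) If $m=3/2$, $k_1k_3\ge\nu$ and $X(0)\ne0$, then*
$$\mathbb ET\le\frac{|z(0)|^2+3k_3|x(0)|^{2/3}+k_4|x(0)|^2}{2k_1k_3-\operatorname{tr}\Sigma}.\tag{12}$$
*Equality holds when $k_2=k_4=0$, including the value $+\infty$ at $k_1k_3=\nu$.*

*Proof:* Put $\alpha=m-1$, $q=z-f=\dot x$ and $J=\partial f/\partial x$. We have $g=\nabla U$ with $U=\frac{mk_3}{2\alpha}\rho^{2\alpha}+\frac{k_4}2|x|^2$. Define
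$$H=U+\tfrac12|z|^2,\qquad V=U+\tfrac14|z|^2+\tfrac14|q|^2.$$
Here $H$ is the mechanical energy, and for $\eta=0$ the function $2V$ is the Lyapunov function of [3], [13]. Itô's formula gives
$$\mathrm dH=(\nu-f\cdot g)\,\mathrm dt+z^T\sigma\,\mathrm dB,\qquad\mathcal LV=\nu-\tfrac12\big(f\cdot g+q^TJq\big),\tag{13}$$
where
$$f\cdot g=\rho^{2m-3}(k_1+k_2\rho)(k_3+k_4\rho^2)\Big(1-\frac{\tau^{2m}}{\rho^{2m}}\Big),\qquad J\ge\Big(\frac{\alpha k_1}{m\rho}+k_2\Big)I.\tag{14}$$

These identities also hold along the ideal solution before $T$. Indeed, $\dot x=z\ne0$ at every zero of $x$. So $|x|^{-1/m}$ is locally integrable, and $U(x(t))$ and $f(x(t))$ are locally absolutely continuous. We will also use $|\sigma^Tz|^2\le4\nu H$.

On a set $\{H\le R\}$, $\rho$ is bounded and $H\asymp V\asymp\rho^{2\alpha}+|q|^2$. If $m\le3/2$, then $2\alpha\le1$, so $H\rho^{-2\alpha}\le C_R(1+q^TJq)$. Let $S\le S'$ be stopping times with bounded difference, between which $H\le R$. The second identity in (13) yields
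$$\mathbb E_S\int_S^{S'}H\rho^{-2\alpha}\,\mathrm dt\le C_R\big(H(S)+\mathbb E_S(S'-S)\big).\tag{15}$$

(i) Suppose that (10) fails. By (14) there are $e_0,\gamma_0>0$, independent of $\eta$, such that $\mathcal LH\ge\gamma_0$ on $\{H\le e_0\}$. Stopping when $H$ exceeds $e\le e_0$ gives
$$\mathbb P\big(H\le e\text{ throughout }[t,t+h]\big)\le\frac{e}{\gamma_0h}.$$
Since $H\to0$ as $(\eta,X)\to0$, this proves (11). In particular the loop does not hold sliding.

Now assume (10). Condition (a) of Lemma 3 follows from $\mathcal LH\le\nu$. Choose $R\le1$ such that $k_1k_3\rho^{2m-3}\ge\nu$ on $\{H\le R\}$. On this set $\mathcal LH\le\nu(\tau/\rho)^{2m}$. For $0<\theta<1$ we obtain
$$\mathcal LH^{1+\theta}\le2\nu H^\theta(\tau/\rho)^{2\alpha\theta}+4\nu\theta\le2\nu\tau^{2\alpha\theta}\big(1+H\rho^{-2\alpha}\big)+4\nu\theta.$$
Let $\delta<e\le R$. Start at a stopping time $S\le t_1$, and stop at the level $e$ or at time $t_1$. By (15),
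$$e^{1+\theta}\,\mathbb P\Big(H(S)\le\delta,\ \sup_{[S,t_1]}H\ge e\Big)\le\delta^{1+\theta}+C\tau^{2\alpha\theta}(1+t_1)+4\nu\theta t_1.$$
Let $\eta\to0$ and then $\theta\to0$. The upper limit of the probability is at most $\delta/e$, uniformly in $S$. This is condition (b). Hence $X^\eta\to X$ u.c.p. from every initial state, which completes (i).

(ii) Necessity follows from (i). For sufficiency it remains to show that $T<\infty$, so from now on $\eta=0$ and $X(0)\ne0$. Put $\gamma=k_1k_3-\nu\ge0$. By (13) and (14), $\mathcal LH\le-\gamma$ almost everywhere before $T$. Let $T_j$ be the exit time of $H$ from $(1/j,j)$. Then $T_j\uparrow T$ and $\gamma\,\mathbb ET_j\le H(0)$. This settles the case $\gamma>0$ and proves the inequality (12).

Let $\gamma=0$, and fix $R=2^kH(0)$ with an integer $k\ge1$. Put $S_0=0$, and let $S_{i+1}$ be the first time after $S_i$ at which $H$ has doubled or halved. The sequence is terminated if $H$ reaches $R$. Since $H$ is a nonnegative supermartingale, this has probability at most $2^{-k}$.

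Consider one step, with $e=H(S_i)$ and $\zeta=\sigma^Tz$. Truncate its duration at a constant, and let $\Delta$ be the conditional mean of the truncated duration. Since $\mathcal L(2e-H)^2\ge|\zeta|^2$ during the step,
$$\mathbb E_{S_i}\int|\zeta|^2\le4e^2.$$
Since $|g|^2\le C_R/\rho$ and $H\ge e/2$, (15) gives
$$\mathbb E_{S_i}\int|g|^2\le C_R(e+\Delta)/e.$$
Finally, $\mathcal L|\zeta|^2=|\sigma^T\sigma|^2-2\zeta^T\sigma^Tg$ and $|\zeta|^2\le Ce$. The Cauchy–Schwarz inequality yields
$$|\sigma^T\sigma|^2\Delta\le Ce+C_R\sqrt{e(e+\Delta)}.$$
Thus $\Delta\le C_Re$, whatever the truncation.

The conditional probability of doubling is at most $1/3$. So the mean of $\sqrt{H(S_i)}$ contracts by the factor $2\sqrt2/3<1$ at each step. By Jensen's inequality, the sum of $\sqrt{S_{i+1}-S_i}$ over all steps performed has finite mean. Unless the sequence is terminated, $S_i$ therefore has a finite limit and $H(S_i)\to0$, almost surely. Hence $\mathbb P(T<\infty)\ge1-2^{-k}$ for every $k$. This proves (ii).

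(iii) Let $k_2=k_4=0$. Then $\mathcal LH=-\gamma$ almost everywhere before $T$. Suppose that $\mathbb ET<\infty$, so that
$$\mathbb EH(T_j)=H(0)-\gamma\,\mathbb ET_j.$$
The function $\Phi=(1+H)\ln(1+H)$ satisfies $\mathcal L\Phi\le2\nu$. So $\mathbb E\Phi(T_j)$ is bounded, and the variables $H(T_j)$ are uniformly integrable. They tend to zero because $X$ is continuous. Therefore $H(0)=\gamma\,\mathbb ET$. For $\gamma>0$ this is equality in (12). For $\gamma=0$ it is a contradiction, so $\mathbb ET=\infty$. ∎

**Remark 1.** By (11), neither the super-twisting algorithm ($m=2$) nor a smooth algorithm of [13] can slide under a Brownian disturbance, however large its fixed gains are. During sliding the integral state is $v=-d$, which is not absolutely continuous. Filippov solutions cannot describe such a motion, and this is why a regularization is part of the definition.

We next use the gain scaling of [13], with $f$ and $g$ as in (9):
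$$u=v-f(Lx),\qquad\dot v=-L\,g(Lx),\qquad\dot L=\frac{\kappa|x|^2}{|x|^2+\eta}.\tag{16}$$
For $\eta=0$ the four effective gains are $k_1L^{(m-1)/m}$, $k_2L$, $k_3L^{(2m-2)/m}$ and $k_4L^2$. The last equation is a smoothed form of the adaptation law of [13], with a dead zone that shrinks with $\eta$. Let $X$ and $T$ denote the ideal solution and its lifetime for the ramp $L(0)+\kappa t$.

**Proposition 2.** *Let $1<m<3/2$, and let $k_1,\dots,k_4,\kappa,L(0)$ be arbitrary positive numbers. Let*
$$d(t)=d(0)+\int_0^t\mu\,\mathrm ds+\int_0^t\sigma\,\mathrm dB,$$
*where $\mu$ and $\sigma$ are progressively measurable and bounded by unknown constants. Then the following statements hold.*

*(i) The loop (16) is exact, and $\mathbb ET<\infty$.*

*(ii) The gain stops growing: $L^\eta(t)\to L(0)+\kappa\min(t,T)$ u.c.p.*

*Proof:* Fix a sample path. The functions $L^\eta$ are $\kappa$-Lipschitz. Along any subsequence on which they converge, Lemma 2 applies with the width $\eta/L^\eta$. Since $x\ne0$ almost everywhere during the lifetime of the limiting solution, dominated convergence shows that the limiting gain has slope $\kappa$ there. By uniqueness,
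$$(X^\eta,L^\eta)\to\big(X,\,L(0)+\kappa t\big)$$
uniformly on compact subsets of $[0,T)$. Lemma 3 is therefore available.

Evaluate $\rho,f,g,q,J$ and $V$ at $(y,z)$, where $y=Lx$. Then $\dot y=Lq+(\dot L/L)y$. With $\lambda=1+1/\rho$, we have
$$V\asymp\lambda^2|y|^2+|q|^2+\lambda^2\tau^{2m},\qquad D:=\tfrac12\big(f\cdot g+q^TJq\big)\asymp\lambda\big(\lambda^2|y|^2+|q|^2\big).$$
Moreover, $\lambda^2\tau^{2m}\le4\tau^{2\alpha}$ and $\lambda\ge1+cV^{-1/(2\alpha)}$. For a sufficiently large constant $K$, it follows that
$$D\ge c\,(V^{p_1}+V)\quad\text{if }V\ge K\tau^{2\alpha},\qquad p_1=\frac{2m-3}{2m-2}<0.\tag{17}$$
Also $|y\cdot\nabla_yV|+|\nabla_zV|^2\le CV$ and $0\le\dot L/L\le\kappa/L(0)$. As in (13),
$$\mathcal LV\le-LD+C(1+V).\tag{18}$$

(i) Inequality (18) gives condition (a) of Lemma 3. Along the ideal solution $\tau=0$ and $L=L(0)+\kappa t$. Since $V^{p_1}+V\ge1$, (17) and (18) give $\mathcal LV\le-1$ after a deterministic time $t_*$. Gronwall's inequality bounds the mean of the stopped process $V$ at time $t_*$. Hence $\mathbb ET<\infty$.

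For $\eta>0$, put $Y=V^{1/\alpha}$. Then
$$\mathcal LY\le\alpha^{-1}V^{1/\alpha-1}(\mathcal LV+C).$$
Because $p_1<0$, there is $V_0>0$, independent of $\eta$, such that the right side is at most $-c\sqrt Y$ for $K\tau^{2\alpha}\le V\le V_0$. For $V\le K\tau^{2\alpha}$ we have $\sqrt Y\le C\tau$ and $\mathcal LY\le C\tau^{2-2\alpha}\le C\tau$. Thus (6) holds on $\{V\le V_0\}$. Since $L(0)\le L\le L(0)+\kappa t_1$ on $[0,t_1]$, (7) gives condition (b). Lemma 3 completes (i).

(ii) Since $|x|^{1/m}\le C\sqrt Y$ and $\eta^{1/(2m)}=\sqrt\tau$,
$$\dot L\le\kappa\min\big(1,|x|^{1/m}/\sqrt\tau\big)\le C\sqrt{Y/(Y+\tau)}.$$
Take $S$ from the proof of Lemma 3. Let $S'$ be the first time from $S$ onward at which $V\ge V_0$, capped at $t_1$. Apply (7) and (8) on the event $\{|X^\eta(S)|\le\delta\}$. They show that $L^\eta(t_1)-L^\eta(S)\to0$ in probability as $\eta\to0$ and then $\delta\to0$. Since $S\uparrow\min(T,t_1)$ and $L^\eta$ is nondecreasing, (ii) follows. ∎

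The last result restores exactness for exponents in the range $m>2$ of [13], by adding integrators.

**Proposition 3.** *Let $r\ge2$, $m=r-\frac12$ and $\bar\sigma>0$. There are constant gains $a_1,\dots,a_r>0$, with all $b_i=0$, such that the following statements hold whenever $w=w(0)+\int\sigma\,\mathrm dB$, with $\sigma$ progressively measurable and $|\sigma|\le\bar\sigma$.*

*(i) The loop (2) is exact, and $\mathbb ET\le C\sum_i|x_i(0)|^{1/s_i}$.*

*(ii) For $0<\eta\le1$,*
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\sum_i|x_i^\eta|^{1/s_i}\,\mathrm ds\le C\eta^{1/m}.$$

*Proof:* We use the standard domination argument [16]. Suppose that $A$ and $A'$ are continuous on a compact set, that $A\le0$, and that $A'<0$ wherever $A=0$. Then $\ell A+A'\le-c$ for all sufficiently large $\ell$.

Write the drift of (2) as $F_0+a_rF_1$, where
$$F_0=(x_2-\phi_1,\dots,x_r-\phi_{r-1},0),\qquad F_1=(0,\dots,0,-\rho^{-r}x_1).$$
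Both fields are homogeneous of degree $-1$ in $(\tau,X)$. The field $F_0$ is continuous, and $|F_1|\le\rho^{-1/2}$. We write $F_jZ$ for the derivative of a function $Z$ along $F_j$.

*Step 1: the first $r-1$ gains.* This step adapts the constructions of [4], [8], and in it $\tau=0$. Put $a_0=1$, $\ell_i=a_i/a_{i-1}$, $\bar x_i=x_i/a_{i-1}$ and $y_i=\lceil\bar x_i\rfloor^{1/s_i}$. With $p=4m$, define
$$Q=\sum_{i<r}Q_i,\qquad Q_i=\frac{s_i}p|y_i|^p-\bar x_i\cdot\lceil y_{i+1}\rfloor^{p-s_i}+\frac{p-s_i}p|y_{i+1}|^p.$$
Each $Q_i$ is $C^2$ in $\bar x$. By Young's inequality it is nonnegative, and it vanishes exactly when $y_i=y_{i+1}$. So $Q>0$ at every nonzero point with $x_1\cdot x_r\le0$. By compactness there is $\theta>0$ such that
$$X\ne0,\quad Q\le\theta|y_r|^p\quad\Longrightarrow\quad x_1\cdot x_r>0.\tag{19}$$

We have $F_0Q=\sum_{i<r}\ell_iP_i$, where the functions
$$P_i=\nabla_{\bar x_i}Q\cdot\big(\lceil y_{i+1}\rfloor^{s_{i+1}}-\lceil y_1\rfloor^{s_{i+1}}\big)$$
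of $\bar x$ do not involve the gains. If $y_1=\dots=y_i$, the gradients of $Q_1,\dots,Q_{i-1}$ vanish, and
$$P_i=-\big(\lceil y_i\rfloor^{p-s_i}-\lceil y_{i+1}\rfloor^{p-s_i}\big)\cdot\big(\lceil y_i\rfloor^{s_{i+1}}-\lceil y_{i+1}\rfloor^{s_{i+1}}\big)\le0.$$
Equality holds only if $y_i=y_{i+1}$, as one sees by expanding the product and using the Cauchy–Schwarz inequality.

Consider the compact sets
$$\mathcal C_i=\Big\{\textstyle\sum_j|y_j|=1,\ \ Q\ge\theta|y_r|^p,\ \ y_1=\dots=y_i\Big\}.$$
The set $\mathcal C_r$ is empty. By domination we can choose $\ell_{r-1},\dots,\ell_1$ in turn so that $\sum_{i\le j<r}\ell_jP_j<0$ on $\mathcal C_i$. This fixes $a_1,\dots,a_{r-1}$. Put $\Gamma=\max(Q-\theta|y_r|^p,0)$. Then, at $\tau=0$,
$$F_0\Gamma^3\le0,\quad\text{with equality only where }\Gamma=0.\tag{20}$$

*Step 2: the singular term.* Take $G$ from Lemma 1 with $\beta=1/2$ and $K=\max_{i<r}a_i$. Define
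$$Z_0=\tau^{3p}+|y_r|^{3p}+\Gamma^3,\qquad Z_1=\Gamma^{3-1/(2p)}G,\qquad Z=Z_0-a_r\Lambda Z_1,$$
with $\Lambda>0$ to be chosen. These functions are homogeneous of degree $3p$, and they are $C^2$ in $X$ where $\rho>0$. The derivative of $Z$ along the drift is
$$\dot Z=F_0\Gamma^3+a_r\big(F_1Z_0-\Lambda F_0Z_1\big)-a_r^2\Lambda F_1Z_1.\tag{21}$$

We work on the sphere $N=1$. At its points with $\rho=0$, (19) gives $\Gamma>0$. By (20) and continuity, there is $\rho_0>0$ such that $\Gamma\ge c$ and $F_0\Gamma^3\le-c$ for $\rho\le\rho_0$. For $0<\rho\le\rho_0$, Lemma 1 gives
$$F_0Z_1\ge c\rho^{-1/2}-C,\qquad|F_1Z_0|+|F_1Z_1|\le C\rho^{-1/2}.$$
Therefore
$$\dot Z\le-c+Ca_r\Lambda+a_r\big(C-c\Lambda+Ca_r\Lambda\big)\rho^{-1/2}.$$
Fix $\Lambda$ large. Then $\dot Z\le-c$ in this region for all sufficiently small $a_r$.

On the compact set $\{N=1,\ \tau=0,\ \rho\ge\rho_0\}$, all terms of (21) are continuous. Where the first term vanishes, $\Gamma=0$. There the coefficient of $a_r$ equals $F_1|y_r|^{3p}$, which is negative by (19). Domination gives $\dot Z\le-ca_r+Ca_r^2$ on this set for small $a_r$.

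Fix $a_r$ so small that both bounds are negative and $Z\asymp N^{3p}$. The last requirement can be met because $Z_0$ is positive definite and $|Z_1|\le CN^{3p}$. One more domination on $\{N=1,\ \rho\ge\rho_0\}$, with $A=-\tau$, shows that $\dot Z\le-c+C\tau$ at all points of the sphere with $\rho>0$.

*Step 3: the noise.* Let $Y=Z^{2/(3p)}$, so that $Y\asymp N^2$. Since $s_r=1/2$, homogeneity and Lemma 1 give $|\nabla^2_{x_r}Y|\le CN$. For $\eta>0$, Itô's formula yields
$$\mathcal LY\le-cN+C\tau+C|\sigma|^2N.$$
Thus (6) holds everywhere if $|\sigma|\le\sigma_0$, for some $\sigma_0>0$.

In that case (7) gives both conditions of Lemma 3. Take $S=0$ and $S'=t_1$ in (8). By Lemma 2, the integrand tends to $1$ for $t<T$. Fatou's lemma and the limit $t_1\to\infty$ give the bound on $\mathbb ET$ in (i). Integrating (6) and taking expectations gives (ii).

For general $\bar\sigma$, replace $a_i$ by $a_i\lambda^{i/m}$, where $\lambda=\max(1,\bar\sigma/\sigma_0)$. Then $X^\eta/\lambda$ solves the loop just treated, with width $\eta/\lambda$ and forcing $w/\lambda$. ∎

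**Remark 2.** Exactness is a property of the limit $\eta\to0$ of the smoothing (3). An implementation uses $\eta>0$, and Proposition 3(ii) bounds the resulting error for the gains constructed there. Measurement noise, sampling and actuator dynamics are not treated. White noise added directly to $\dot x_1$ is a different problem. It gives $x_1$ nonzero quadratic variation, which no continuous control can remove.

## IV. Numerical Examples

The values below follow from the propositions; no simulation is reported. The first two examples use the test system of [13], with $n=3$, $x(0)=[1\ \ 3\ \ 2]^T$, $v(0)=0$, $k_1=2$ and $k_3=4$.

### A. Example I: Brownian disturbance

Let $d=\varsigma B$ with $\varsigma>0$, and let $k_2=k_4=0$. For $m=2$ and $m=3$, sliding is impossible. For $m=3/2$, the loop is exact if and only if $\varsigma\le4/\sqrt3\approx2.31$. In that range,
$$\mathbb ET=\frac{12\cdot14^{1/3}}{16-3\varsigma^2}.$$
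This is about $2.22$ for $\varsigma=1$ and $7.23$ for $\varsigma=2$.

### B. Example II: Unknown drift and intensity

Let $d=[0.1\sin t\ \ \ 0.2\cos4t\ \ \ 0.2\cos2t]^T+\varsigma B$. Keep the remaining parameters of [13], namely $k_2=2.5$, $k_4=30$ and $\kappa=10$, but take $m=4/3$. By Proposition 2, for every $\varsigma\ge0$ the ideal control equals $-d$ after a time of finite mean. The ideal gain is constant from then on.

### C. Example III: Exact observers

For a measured vector signal $y$, consider
$$\dot{\hat y}_i=\hat y_{i+1}-a_i\lceil\hat y_1-y\rfloor^{1-i/m}\quad(1\le i\le r),\qquad\hat y_{r+1}=0,\qquad m=r-\tfrac12.$$
The errors $x_i=\hat y_i-y^{(i-1)}$ satisfy (2) with $w=-y^{(r-1)}$.

For $r=2$, the exponents are $1/3$ and $-1/3$. This observer recovers a Brownian velocity exactly from position if and only if $2a_1a_2\ge\operatorname{tr}\Sigma$. For $r=3$, the exponents are $3/5$, $1/5$ and $-1/5$. With the gains of Proposition 3, it recovers both velocity and acceleration exactly in the Wiener-acceleration tracking model.

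## V. Conclusion

In the boundary-layer limit and with noise-free measurements, a continuous sliding mode control can cancel a Brownian disturbance in finite time. Within the family (9), the critical exponent is $m=3/2$, and the exact gain condition at that exponent is $2k_1k_3\ge\operatorname{tr}\Sigma$. For $1<m<3/2$, linear terms and gain adaptation handle bounded drift and diffusion of unknown size. The exponents $m=r-1/2$ give exact observers of every order for driftless models with a known diffusion bound. Sharp gain conditions for $r\ge3$ remain open.

## References

[1] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, no. 6, pp. 1247–1263, 1993.

[2] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, no. 9–10, pp. 924–941, 2003.

[3] J. A. Moreno and M. Osorio, "A Lyapunov approach to second-order sliding mode controllers and observers," in *Proc. 47th IEEE Conf. Decision and Control*, pp. 2856–2861, 2008.

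[4] E. Cruz-Zavala and J. A. Moreno, "Levant's arbitrary-order exact differentiator: A Lyapunov approach," *IEEE Trans. Autom. Control*, vol. 64, no. 7, pp. 3034–3039, 2019.

[5] R. Seeber and M. Horn, "Necessary and sufficient stability criterion for the super-twisting algorithm," in *Proc. 15th Int. Workshop on Variable Structure Systems*, 2018.

[6] I. Nagesh and C. Edwards, "A multivariable super-twisting sliding mode approach," *Automatica*, vol. 50, no. 3, pp. 984–988, 2014.

[7] B. Tian, L. Yin, and H. Wang, "Finite-time reentry attitude control based on adaptive multivariable disturbance compensation," *IEEE Trans. Ind. Electron.*, vol. 62, no. 9, pp. 5889–5898, 2015.

[8] R. Aldana-López, "Abstract homogeneous chains: A Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

[9] E. V. L. Nunes and L. Hsu, "Householder-based design of multivariable super-twisting algorithm," arXiv:2612.10115, 2026.

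[10] A. J. Muñoz-Vázquez, V. Parra-Vega, and A. Sánchez-Orta, "Continuous fractional sliding mode-like control for exact rejection of non-differentiable Hölder disturbances," *IMA J. Math. Control Inf.*, vol. 34, no. 2, pp. 597–610, 2017.

[11] A. Poznyak, "Stochastic super-twist sliding mode controller," *IEEE Trans. Autom. Control*, vol. 63, no. 5, pp. 1538–1544, 2018.

[12] J. Yin, S. Khoo, Z. Man, and X. Yu, "Finite-time stability and instability of stochastic nonlinear systems," *Automatica*, vol. 47, no. 12, pp. 2671–2677, 2011.

[13] X. Wang, "An adaptive multivariable smooth second-order sliding mode approach," arXiv:2010.05752, 2020.

[14] V. I. Utkin, *Sliding Modes in Control and Optimization*. Berlin: Springer, 1992.

[15] A. Göing-Jaeschke and M. Yor, "A survey and some generalizations of Bessel processes," *Bernoulli*, vol. 9, no. 2, pp. 313–349, 2003.

[16] V. Andrieu, L. Praly, and A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, vol. 47, no. 4, pp. 1814–1850, 2008.
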